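\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\ku}{\kappa_{\mathrm u}}
\newcommand{\kw}{\kappa_{\mathrm w}}
\newcommand{\tu}{\vartheta_{\mathrm u}}
\newcommand{\tw}{\vartheta_{\mathrm w}}
\newcommand{\cu}{c_{\mathrm u}}
\newcommand{\cw}{c_{\mathrm w}}

\begin{document}
\title{The Best Reply Algorithm for Resource Allocation Problems\\ in the Best and in a Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best reply algorithm assigns requests, one at a time, to the feasible set of resources that is currently cheapest for them. For polynomial costs with non-negative coefficients and degree at most $d$, Klimm, Schmand and T\"onnis bounded its competitive ratio by about $(1.523d)^{d+1}$ for unweighted and $(1.77d)^{d+1}$ for weighted requests. We study how far these bounds improve when the order of the requests is not adversarial. For all large $d$, we construct an unweighted instance on which the algorithm loses a factor of $(\ku d)^d e^{-o(d)}$ in \emph{every} order, where $\ku\approx0.815$ is an explicit constant. The constant is tight: a uniformly random order loses at most $O(d^3)(\ku d)^d$ in expectation on every unweighted instance. The same two bounds hold, with or without weights, for the greedy algorithm that minimizes the increase in total cost. For weighted requests in random order, the ratio of the best reply algorithm is $(\kw d)^de^{o(d)}$ with $\kw\approx1.054$. The lower bounds use large instances with general families of feasible sets.
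\end{abstract}

\section{Introduction}

We consider resource allocation problems in which every request must be given one of its feasible sets of resources, and the cost per unit of a resource is a polynomial in its load. The \emph{best reply algorithm} goes through the requests once and gives each of them a set that minimizes its personal cost at that moment. In a congestion game, this is a one-round walk from the empty state. A close relative is the \emph{total cost algorithm}, which minimizes the increase in total cost instead.

Klimm, Schmand and T\"onnis~\cite{KST} bounded the competitive ratio of the best reply algorithm for every degree $d$. They also pointed out that it serves as an offline approximation algorithm whenever best replies can be computed. In that role, however, the order of the requests is ours to choose. We may shuffle them, sort them by any criterion, or pick the next request after looking at the current loads. In online applications, too, the arrivals need not be adversarial.

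There is reason to hope for a large gain. In the worst order the ratio is $(\Theta(d))^{d+1}$, whereas even the worst Nash equilibrium is within $(O(d/\log d))^{d+1}$ of the optimum~\cite{Aland}. The best reply algorithm meets the latter bound when the requests are independent draws from one distribution (Proposition~\ref{prop:iid}). We show that no choice of the order achieves it in general, and we determine what can be achieved.

\subsection{Related Work}

We say that a ratio has \emph{base} $\kappa$ if it equals $(\kappa d)^de^{o(d)}$.

For unweighted requests in the worst order and $d=1$, the ratio of the best reply algorithm is $2+\sqrt5$~\cite{CMS,BFFM}. Bil\`o~\cite{Bilo} gave bounds for $d\in\{2,3\}$. For general $d$, Klimm et al.~\cite{KST} proved an upper bound with base about $1.523$, and Farzad et al.~\cite{FOV} proved a lower bound of $(d+1)^{d+1}$. For weighted requests the base is $1/W(1)\approx1.763$, where $W$ is the Lambert function~\cite{Awerbuch,BV,KST}. The total cost algorithm has base $1/\ln2\approx1.443$ on weighted instances~\cite{Caragiannis,BV}. Bil\`o and Vinci~\cite{BV} characterized these worst-order ratios and showed that singleton instances attain them. All of these lower bounds prescribe the order.

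Greedy algorithms that choose their order were formalized by Borodin et al.~\cite{BNR}. For the makespan on $m$ machines with restricted assignment, Regev~\cite{Regev} proved a lower bound of $\Omega(\log m/\log\log m)$ for algorithms with fixed priorities. In that model the order is chosen without knowledge of the instance, which we do not assume. Feldman et al.~\cite{FST} studied how the choice of the next player affects the equilibrium reached by best response dynamics.

The closest work concerns load balancing in random order. Molinaro~\cite{Molinaro} analyzed a greedy algorithm for $\ell_p$ norms that is restarted after half of the requests. Im et al.~\cite{Im} used such a restart to obtain the ratio $O(\log m/\log\log m)$ for the makespan. They also showed that plain greedy has ratio $\Omega(\log m/\log\log m)$ on trees. See~\cite{Bansal,AC} for independent arrivals and for better, non-greedy algorithms. Under the usual correspondence $d\approx\log m$, these lower bounds exhibit loads of order at most $d/\log d$, while a positive base requires loads of order $d$. To our knowledge, the base was not known for the best or for a random order.

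Our upper bounds combine smoothness arguments~\cite{Aland,KST} with an observation used in~\cite{Molinaro,Im}: the next request is uniform among those still to come. In the lower bounds, load is piled up on a shrinking set of resources, as in Azar et al.~\cite{ANR}. The registers that we use to control the requests are a form of the set systems from the hardness of set cover~\cite{LY}. Related systems were used for congestion games by Paccagnan and Gairing~\cite{PG}.

\subsection{Our Contribution}

Define
\[
\tu(c)=\int_0^c\frac{ds}{s(e^{1/s}-1)}\qquad\text{and}\qquad \tw(c)=\int_0^c e^{-1/s}\,ds ,
\]
and let
\[
\ku=\max_{c>0}\,c\,e^{-\tu(c)}\approx0.815\qquad\text{and}\qquad \kw=\max_{c>0}\,c\,e^{-\tw(c)}\approx1.054 .
\]
Differentiation shows that the maxima are attained at $\cu=1/\ln2$ and $\cw=1/W(1)$. Informally, $e^{-d\vartheta(c)}$ is the largest fraction of the requests that can still be waiting when the loads they face have reached $cd$ times the optimal loads.

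Our main result is an unweighted instance, for every large $d$, on which the best reply algorithm has a ratio with base $\ku$ in every order (Theorem~\ref{thm:lower}). All best replies in it are unique. The bound therefore applies to every rule for ordering the requests and breaking ties, even an adaptive one with full information and unlimited running time. On this instance, every one-round walk is worse than every pure Nash equilibrium by a factor of $(\Omega(\log d))^d$.

A uniformly random order has base at most $\ku$ on all unweighted instances (Theorem~\ref{thm:upper}). In the worst case, shuffling is thus optimal up to a factor of $e^{O(\sqrt d\log d)}$, and it is exponentially better than the worst order. Both results extend to the total cost algorithm, for which weights make no difference. For the best reply algorithm they do: with weighted requests in random order, its base is exactly $\kw$ (Theorem~\ref{thm:weighted}). Hence the separation between weighted and unweighted requests found in~\cite{KST} persists in random order. The table lists the bases; the last two columns are new.

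\begin{center}
\begin{tabular}{lccc}
\toprule
 & worst order & random order & best order\\
\midrule
best reply, unweighted & in $[1,\,1.523]$ & $\ku$ & $\ku$\\
best reply, weighted & $1.763$ & $\kw$ & in $[\ku,\kw]$\\
total cost, weighted & $1.443$ & $\ku$ & $\ku$\\
\bottomrule
\end{tabular}
\end{center}

Our instances have at least exponentially many requests in $d$, and far more feasible sets. We make no claim about lower bounds for singleton or network instances. We also leave open the base of the best reply algorithm for weighted requests in the best order.

\section{Preliminaries}

An instance has a finite set $R$ of resources and requests $(w_i,\mathcal S_i)$ for $i\in[n]=\{1,\dots,n\}$. Here $w_i>0$ is a weight and $\mathcal S_i\subseteq2^R$ is the set of feasible allocations. The instance is \emph{unweighted} if all weights are $1$. Each resource has a cost function $c_r$ from the set $\C_d$ of polynomials with non-negative coefficients and degree at most $d$. If the requests allocated to $r$ have total weight $y_r$, the total cost is $\sum_ry_rc_r(y_r)$. Its minimum is $\OPT$, and we assume $\OPT>0$.

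The \emph{charge} of a request of weight $w$ on a resource with current load $y$ is $wc_r(y+w)$ for the best reply algorithm. For the total cost algorithm it is $(y+w)c_r(y+w)-yc_r(y)$. Both algorithms choose an allocation with the least sum of charges. Ties may be broken by any rule that depends only on the instance and on the sequence of arrivals and choices so far. We write $\ALG(\sigma)$ for the total cost when the requests arrive in the order $\sigma=(\sigma_1,\dots,\sigma_n)$, and $\E[\ALG]$ for its average over all orders. The charges paid on a resource sum to at least $\int_0^{y_r}c_r$ and to at most $y_rc_r(y_r)$. So the sum $P$ of all charges paid satisfies
\begin{equation}\label{eq:charges}
P\le\ALG(\sigma)\le(d+1)P .
\end{equation}
We generate a random order from independent exponential arrival times with mean~$1$. A request is \emph{pending} until it arrives. Constants in $O(\cdot)$ are absolute.

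\paragraph{Blocks.} We describe resources by finite measure spaces, called \emph{blocks}, and allocations by measurable subsets. Only finitely many subsets occur in an instance. They cut the blocks into finitely many pieces, and a piece of mass $a>0$ is a resource with cost function $ax^d$. A \emph{cube of mass $a$} is the set of sequences $(\omega_0,\omega_1,\dots)$ in $[0,1]$ with $a$ times the uniform product measure.

A unit request that becomes the $y$-th user of a piece of mass $a$ is charged $a\psi(y)$. Here $\psi(y)=y^d$ or $\psi(y)=y^{d+1}-(y-1)^{d+1}$, depending on the algorithm. In both cases $\psi$ is increasing and convex on $[1,\infty)$, with
\[
\psi(1)=1\qquad\text{and}\qquad y^d\le\psi(y)\le(d+1)y^d .
\]

\paragraph{Registers.} Let $\mathcal H$ be a finite set of messages. A \emph{register of strength $\iota$} is the block $\{0,1\}^{\mathcal H}$ with the uniform measure of total mass $4\iota/(2^d-1)$. An allocation \emph{writes} $h\in\mathcal H$ if its part of the register is $\{z:z_h=1\}$. It \emph{reads} $h$ if its part is $\{z:z_h=0\}$. Each of these halves has mass $2\iota/(2^d-1)$.

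Suppose that one unit request has written $h$ and nobody else has used the register. Then reading $h$ costs just the mass of the half. Reading any $h'\ne h$ costs at least $\iota$ more, because the two halves share a quarter of the register. Thus disagreeing with the writer is exponentially more expensive than agreeing.

\section{Unweighted Resource Allocation Problems}

In this section we first construct the instance that is bad in every order. We then prove the matching upper bound.

\begin{theorem}\label{thm:lower}
Consider the best reply algorithm or the total cost algorithm. For every sufficiently large $d$ there is an unweighted instance, with cost function $x^d$ on all resources, such that in every order $\sigma$ each request has a unique cheapest allocation and
\[
\ALG(\sigma)\ge(\ku d)^d\,e^{-O(\sqrt d\log d)}\cdot\OPT .
\]
\end{theorem}

Every request will own a copy of a block $Q$, and this copy is one of its allocations. The request in position $t$, whichever it is, is meant to leave out one part of its copy. It spends the saving on loading the copies of all pending requests. These can then save more, and so on.

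We record the intended behavior in a \emph{plan}. A plan consists of integers $N<n$, a block $Q$ partitioned into \emph{pools} $Q_1,\dots,Q_M$, a non-decreasing map $m:[N]\to[M]$, sets $A_t\subseteq Q$, and \emph{tolls} $T_t>0$ for $t\in[N]$. Position $t$ leaves out $Q_{m(t)}$, pays $T_t$, and uses $A_t$ in the copies of the $n-t$ pending requests. For $t\le N+1$ and $B\subseteq Q$, define the intended load and the \emph{price} before position $t$ by
\[
y_t(\omega)=|\{s<t:\omega\in A_s\}|\qquad\text{and}\qquad\pi_t(B)=\int_B\psi(y_t+1).
\]
For $t\le u\le N$, let $\Lambda_t(u)=(n-u)\pi_t(A_u)$. This is what the task of position $u$ would cost at position $t$. For $s<u$, let $I(s,u)=\Lambda_{s+1}(u)-\Lambda_s(u)\ge0$. The plan is \emph{feasible} if, for all $t\in[N]$,
\begin{align}
T_t+\Lambda_t(t)&\le T_u+\Lambda_t(u)\qquad\text{for all $u>t$ with $m(u)=m(t)$},\tag{P1}\\
T_t+\Lambda_t(t)&<\pi_t(Q_{m(t)})-\max_{l>m(t)}\pi_t(Q_l),\tag{P2}\\
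(2^d-1)T_t&>\pi_{N+1}(Q_{m(t)})+2\Lambda_t(t)+2\sum_{u>t}I(t,u).\tag{P3}
\end{align}
An empty maximum is $0$. The first two conditions keep a request from skipping ahead or opting out. The third lets the toll pay for the resources that enforce the plan.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Proposition~\ref{prop:plan} below turns a feasible plan into an instance with unique choices whose ratio in every order is at least
\begin{equation}\label{eq:value}
\frac{n-N}{n}\cdot\frac{\pi_{N+1}(Q)}{\pi_1(Q)} .
\end{equation}
We construct a plan for which this quantity is large.

\paragraph{The plan.} Let $L=\sqrt d$ and $\lambda=1-2/d$. Let $f_m=d^2e^{(m-1)L}$ and $s_m=f_m^{1/d}$. Let $M$ be the largest integer with $s_{M+1}+3L\le\cu d$, so that $M=O(\sqrt d\log d)$. Put $b_1=0$ and $b_m=\lceil s_m\rceil-1$ for $2\le m\le M$, and note that $b_m+1\le2d$. The pool $Q_m$ is a cube of mass $f_m/\psi(b_m+1)$. This mass is $d^2$ for $m=1$ and at most $1$ for $m\ge2$.

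The positions $t$ with $m(t)=m$ form \emph{stage} $m$. When it begins, $Q_m$ has load $b_m$ everywhere, and hence price $f_m$, and all later pools are empty. The stage has two phases.

In the \emph{growth phase} we set
\[
A_t=\Bigl\{\omega\in Q_m:\omega_t\le\frac{\lambda}{n-t}\Bigr\},\qquad T_t=\frac{f_m}{d}.
\]
The phase ends as soon as the price of $Q_m$ is at least $d^4f_{m+1}$. Let $F_m$ be this price. It does not change afterwards.

If $m<M$, a \emph{transfer phase} follows. Let $t_0$ be the last position of the growth phase and let $q=\lceil(n-t_0)/d^2\rceil$. Cut $Q_{m+1}$ into $q$ slices of equal mass according to $\omega_0$. In the next $b_{m+1}q$ positions, $A_t$ runs cyclically through the slices, and
\[
T_t=\frac{f_m}{d}+\lambda F_m+(t-t_0)\frac{f_{m+1}}{q}.
\]
The purpose of this phase is to replace the uneven loads on $Q_m$ by even ones, whose price grows faster.

Let $N$ be the last position of stage $M$. Lemma~\ref{lem:length} in the appendix shows that, for all large $n$, the construction terminates with
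\begin{equation}\label{eq:length}
(n-N)/n\ge\exp\bigl(-d\,\tu(\cu)-O(\sqrt d\log d)\bigr).
\end{equation}
In particular, we may assume $n-N\ge(d+1)2^d$. Since $\psi(y+1)\le(d+1)2^d\psi(y)$, a growth position then at most doubles the price of $Q_m$. Hence
\[
d^4f_{m+1}\le F_m\le2d^4f_{m+1}.
\]

We use two facts. First, let $u$ be a growth position of stage $m$ and $t\le u$. Then $y_t$ does not depend on $\omega_u$, so
\begin{equation}\label{eq:growth}
\Lambda_t(u)=\lambda\,\pi_t(Q_m).
\end{equation}
Second, up to the end of the transfer phase of stage $m$, every slice has price at most $f_{m+1}/q$. So $\Lambda_t(u)\le d^2f_{m+1}$ for every position $u$ of that phase and all $t\le u$.

\paragraph{Condition (P1).} Let $t<u$ be in stage $m$. If both are growth positions, (P1) holds with equality by~\eqref{eq:growth}. If only $t$ is, then $T_t+\Lambda_t(t)\le f_m/d+\lambda F_m\le T_u$. If both are transfer positions, then $A_t$ is a least loaded slice before position $t$. Therefore
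\[
\Lambda_t(t)-\Lambda_t(u)\le(u-t)\pi_t(A_t)\le(u-t)f_{m+1}/q=T_u-T_t .
\]

\paragraph{Condition (P2).} At a growth position, $\pi_t(Q_m)-T_t-\Lambda_t(t)\ge f_m/d>1$, and later pools have price at most $1$. At a transfer position,
\[
F_m-T_t-\Lambda_t(t)\ge F_m/d-(2d+d^2)f_{m+1}>f_{m+1},
\]
and later pools have price at most $f_{m+1}$.

\paragraph{Condition (P3).} We claim that $\sum_{u>t}I(t,u)\le F_m$ for every $t$ in stage $m$. A growth position $t$ raises the price of $Q_m$ by
\[
\Delta_t=\frac{\lambda}{n-t}\int_{Q_m}\bigl(\psi(y_t+2)-\psi(y_t+1)\bigr).
\]
By convexity, $\Delta_t$ is non-decreasing during the phase. Only later positions $u$ of the same phase are affected, and for them $I(t,u)=\lambda\Delta_t\le\Delta_u$. These terms sum to at most $F_m$.

A transfer position affects at most $b_{m+1}$ later transfer positions, each by at most $d^2f_{m+1}$. It also affects at most $n-t_0$ growth positions of stage $m+1$, each by at most $f_{m+1}/q$. The sum is at most $2d^3f_{m+1}\le F_m$, which proves the claim.

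By (P2) we have $\Lambda_t(t)\le F_m$. The right side of (P3) is thus at most $5F_m\le10d^4e^{\sqrt d}f_m$. The left side is at least $(2^d-1)f_m/d$, which is larger for large $d$.

\paragraph{The ratio.} We have $\pi_1(Q)\le d^2+M$. By the choice of $M$,
\[
\pi_{N+1}(Q)\ge f_{M+1}=e^{-L}s_{M+2}^d\ge e^{-L}(\cu d-3L)^d=(\cu d)^de^{-O(\sqrt d)} .
\]
With~\eqref{eq:length}, the quantity~\eqref{eq:value} is at least $(\ku d)^de^{-O(\sqrt d\log d)}$.

Finally, the choices of the algorithm in all orders are determined by finitely many strict inequalities. We may therefore perturb the coefficients to rationals, scale them to integers, and replace a resource with cost $ax^d$ by $a$ resources with cost $x^d$.
\end{proof}

It remains to enforce a plan. The instance is fixed before the order, so a request needs one allocation for every possible history. The difficulty is that an allocation made for a wrong history may use nearly empty copies. We let the registers take back what a request can gain in this way.

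\begin{proposition}\label{prop:plan}
For every feasible plan there is an unweighted instance with $n$ requests and cost functions $a_rx^d$ such that, in every order $\sigma$, each request has a unique cheapest allocation and $\ALG(\sigma)/\OPT$ is at least~\eqref{eq:value}.
\end{proposition}

\begin{proof}
Let $\eta>0$ be small and replace $T_t$ by $T_t+\eta t$. Then (P1) is strict, and (P2) still holds. A \emph{history} is a sequence $h=(h_1,\dots,h_u)$ of distinct requests with $1\le u\le N$. We write $h_{\le s}$ for its prefix of length $s$. The instance has three kinds of blocks:
\begin{itemize}
\item a copy of $Q$ for every request;
\item for all $1\le s<u\le N$, a register $(s,u)$ of strength $I(s,u)+\eta$, whose messages are the histories;
\item for every $u\in[N]$, a \emph{lock} of mass
\[
\beta_u=T_u-\frac{2}{2^d-1}\Bigl(\sum_{s<u}(I(s,u)+\eta)+\sum_{v>u}(I(u,v)+\eta)\Bigr).
\]
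\end{itemize}
The sum $\sum_{s<u}I(s,u)$ telescopes to at most $\Lambda_u(u)$. For small $\eta$, (P3) therefore gives
\begin{equation}\label{eq:lock}
(2^d-1)\beta_u>\pi_{N+1}(Q_{m(u)}).
\end{equation}

The \emph{default} allocation of request $i$ is its own copy of $Q$. Hence $\OPT\le n\pi_1(Q)$. In addition, $i$ has an allocation $S(h)$ for every history $h=(h_1,\dots,h_u)$ with $h_u=i$. This allocation
\begin{itemize}
\item contains $Q\setminus Q_{m(u)}$ in the copy of $i$, and $A_u$ in the copy of every request not in $h$;
\item reads $h_{\le s}$ in register $(s,u)$ for all $s<u$, and writes $h$ in register $(u,v)$ for all $v>u$;
\item contains lock $u$.
\end{itemize}
The lock and the register halves of $S(h)$ have total mass $T_u$.

Fix $\sigma$. We show by induction on $t$ that $\sigma_t$ chooses $S(\sigma_{\le t})$ if $t\le N$, and its default otherwise. The \emph{excess} of an allocation is its charge minus the charge of the default.

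Let $t\le N$. By induction, the copies of $\sigma_t,\dots,\sigma_n$ all have load $y_t$. Lock $t$ and the registers $(t,v)$ are unused. For $s<t\le u$, register $(s,u)$ has been used only by $\sigma_s$, which wrote $\sigma_{\le s}$. So the excess of $S(\sigma_{\le t})$ is
\[
X=T_t+\Lambda_t(t)-\pi_t(Q_{m(t)}),
\]
which is negative by (P2). Let $S(h)$ be another allocation of $\sigma_t$, and let $u$ be the length of $h$.

\paragraph{Case 1: $u<t$.} Lock $u$ has been used, so its charge is at least $2^d\beta_u$. By~\eqref{eq:lock}, this is more than is saved on $Q_{m(u)}$. The excess is positive.

\paragraph{Case 2: $m(u)>m(t)$.} The excess is at least $-\pi_t(Q_{m(u)})$, which is larger than $X$ by (P2).

\paragraph{Case 3: $u\ge t$ and $m(u)=m(t)$.} Let $l\in\{0,\dots,t-1\}$ be maximal with $h_{\le l}=\sigma_{\le l}$. None of the $n-u$ requests outside $h$ is among $\sigma_1,\dots,\sigma_l$. Their copies thus have load at least $y_{l+1}$, and the charge on them is at least $\Lambda_{l+1}(u)$. For $l<s<t$, the allocation reads a wrong message in register $(s,u)$. This adds at least
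\[
\sum_{s=l+1}^{t-1}(I(s,u)+\eta)=\Lambda_t(u)-\Lambda_{l+1}(u)+(t-1-l)\eta .
\]
So the excess is at least $T_u+\Lambda_t(u)-\pi_t(Q_{m(t)})+(t-1-l)\eta$. If $u>t$, this is larger than $X$ because (P1) is strict. If $u=t$, then $h\ne\sigma_{\le t}$ and $h_t=\sigma_t$ force $l<t-1$, and it is again larger than $X$.

\medskip
For $t>N$, the argument of Case~1 applies to every $S(h)$. So each of the last $n-N$ requests takes its default and pays $\pi_{N+1}(Q)$. The claim follows from~\eqref{eq:charges}.
\end{proof}

We now show that a random order matches Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Let $d\ge1$ and let all cost functions be in $\C_d$. In a uniformly random order,
\[
\E[\ALG]\le O(d^3)\,(\ku d)^d\cdot\OPT
\]
for the best reply algorithm on unweighted instances, and for the total cost algorithm on all instances.
\end{theorem}

\begin{proof}
Splitting a resource into one resource per monomial changes neither costs nor choices. So we assume that $c_r(x)=a_rx^{d_r}$ with $a_r>0$ and $0\le d_r\le d$. Let $P_r$ be the sum of the charges paid on $r$ so far, and write $D=d+1$.

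Lemma~\ref{lem:envelope} in the appendix provides a continuous, concave, non-decreasing function $H:\RR_{\ge0}\to\RR_{>0}$ with two properties. First, for every $x\ge w$, the current charge on $r$ of a request of weight $w$ is at most
\begin{equation}\label{eq:envelope}
\frac wx\cdot o\cdot H(P_r/o),\qquad\text{where }o=xc_r(x).
\end{equation}
Second, with $\vartheta=\tu$, the function $\Theta(v)=\int_0^vds/H(s)$ satisfies
\begin{equation}\label{eq:Theta}
\Theta(z^D)\ge D\,\vartheta(z/D)\qquad\text{for all }z\ge0 .
\end{equation}

Scale the costs so that $\OPT=1$. Fix an optimal solution with loads $x_r$, and put $o_r=x_rc_r(x_r)$. The following sums range over the resources with $x_r>0$. Let $\zeta_r(\tau)$ be the fraction of $x_r$ that belongs to requests pending at time $\tau$. Then $\E\sum_r\zeta_ro_r=e^{-\tau}$. We track the potential
\[
V=\sum_r\zeta_rP_r ,
\]
which counts past charges only to the extent that they can still harm a pending request.

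Let $Z$ be the sum, over the pending requests, of the charges of their currently cheapest allocations. Comparing with their optimal allocations and using~\eqref{eq:envelope} gives $Z\le\sum_r\zeta_ro_rH(P_r/o_r)$. Put $v(\tau)=e^\tau\,\E[V(\tau)]$. Jensen's inequality, applied jointly to the sum and the expectation, yields
\[
\E[Z(\tau)]\le e^{-\tau}H(v(\tau)).
\]

Each pending request $i$ arrives at rate $1$. Its arrival lowers $\zeta_r$ by $w_i/x_r$ on its optimal allocation, and the charges it pays raise $V$ by at most their sum. Hence $\frac{d}{d\tau}\E[V]\le-\E[V]+\E[Z]$, which gives $v'\le H(v)$. Since $v(0)=0$, we obtain $\Theta(v(\tau))\le\tau$. As $H$ grows at most linearly, $\Theta$ is a bijection of $\RR_{\ge0}$. Charges are paid at expected rate $\E[Z]$, so
\[
\E[P]\le\int_0^\infty e^{-\tau}H(\Theta^{-1}(\tau))\,d\tau=\int_0^\infty e^{-\Theta(v)}\,dv .
\]
We substitute $v=(Dc)^D$ and use~\eqref{eq:charges} and~\eqref{eq:Theta}:
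\[
\E[\ALG]\le D^{d+3}\int_0^\infty c^de^{-D\vartheta(c)}\,dc\le D^{d+3}\Bigl(\max_{c>0}c\,e^{-\vartheta(c)}\Bigr)^{d}\int_0^\infty e^{-\vartheta(c)}\,dc .
\]
The last integral is a finite constant because $\vartheta'(c)\to1$ as $c\to\infty$.
\end{proof}

The base is positive only because of the last, exponentially small fraction of the requests. Independent arrivals have no such tail, and the same argument then gives a bound of the order known from greedy algorithms with a restart~\cite{Im}.

\begin{proposition}\label{prop:iid}
Let the cost functions be in $\C_d$, and let $n$ requests, weighted or not, be drawn independently from one distribution with finite support. Then both algorithms satisfy $\E[\ALG]\le((1+o(1))\,d/\ln d)^{d+1}\,\E[\OPT]$ as $d\to\infty$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:envelope} and $\tu\ge\tw$, there is in all cases a function $H$ satisfying~\eqref{eq:envelope} and~\eqref{eq:Theta} with $\vartheta=\tw$. Scale so that $\E[\OPT]=1$, and let $v_i$ be the expected total charge of the first $i$ requests. Request $i+1$ is distributed like a uniformly chosen request of an independent copy of the instance. Applying~\eqref{eq:envelope} to the optimum of that copy, and then Jensen's inequality, gives $v_{i+1}-v_i\le H(v_i)/n$. Hence $\Theta(v_n)\le1$, and $z=v_n^{1/D}$ satisfies $\int_0^ze^{-D/s}ds\le1$. For fixed $\varepsilon>0$ and $z\ge(1+2\varepsilon)D/\ln D$, this integral is at least $\varepsilon D^{\varepsilon/(1+\varepsilon)}/\ln D$, which exceeds $1$ for large $d$. The claim follows from~\eqref{eq:charges}.
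\end{proof}

\section{Weighted Resource Allocation Problems}

Under personal costs, many light requests can build up a given load more cheaply than a few heavy ones. In this section we show that this raises the base in random order from $\ku$ to $\kw$.

\begin{theorem}\label{thm:weighted}
Let the requests arrive in a uniformly random order. For $d\ge1$ and cost functions in $\C_d$, the best reply algorithm satisfies $\E[\ALG]\le O(d^3)(\kw d)^d\cdot\OPT$ on every weighted instance. For every sufficiently large $d$ there is a weighted instance with cost functions $a_rx^d$ on which $\E[\ALG]\ge(\kw d)^de^{-O(\sqrt d)}\cdot\OPT$, however ties are broken.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:envelope}(b), the proof of Theorem~\ref{thm:upper} applies with $\vartheta=\tw$. This gives the upper bound.

For the lower bound we use classes $0,\dots,G$ of increasing weight. Class $g-1$ loads the resources of the pending requests of class $g$ to $Y_g$ times their weight.

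\paragraph{Parameters.} Let $k=\lceil\sqrt d\,\rceil$ and $Y_g=e^{g/d}/d$. Let $G=O(d\log d)$ be the largest index with $Y_G\le\cw d$. For $0\le g\le G$ define
\begin{gather*}
\gamma_g=\Bigl(1-\frac1k\Bigr)^5\frac{d}{Y_g}\Bigl(1+\frac1{Y_g}\Bigr)^{d-1},\qquad
\chi_g(y)=3k\Bigl(\frac y{Y_g}\Bigr)^{d/k}+\frac{y}{kY_g},\\
B_g(f)=\int_0^f\frac{\gamma_g}{\chi_g'(\phi^{1/d})}\,d\phi .
\end{gather*}
The rates $\gamma_g$ decrease in $g$, and $\gamma_G\to1$ as $d\to\infty$. So we may assume that all of them are at least $1/2$. The function $B_g$ is increasing and strictly concave, and $B_g'(0)$ is finite. The function $\chi_g$ measures progress and reaches $\chi^*=3k+1/k$ at $Y_g$.

Define $z_g$ by $\chi_g(z_g)=1$, and put $T_g=(1-1/k)(z_g+1)^d$. Lemma~\ref{lem:budget} in the appendix shows that for $g<G$, $z_g<y\le Y_g$ and $0\le y'\le Y_{g+1}$,
\begin{equation}\label{eq:budget}
T_g+B_{g+1}\bigl((y')^d\bigr)<\Bigl(1-\frac1k\Bigr)(y+1)^d\qquad\text{if $y=Y_g$ or $\chi_{g+1}(y')\le\chi_g(y)-1$.}
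\end{equation}
Let $\tau_1=0$ and $\tau_{g+1}=\tau_g+1/\gamma_g$. The intended progress of class $g\ge1$ at time $\tau$ is
\[
\bar\chi_g(\tau)=\min\bigl\{\gamma_g\max\{\tau-\tau_g,0\},\,\chi^*\bigr\}.
\]
Put $\tau_g^+=\tau_g+\chi^*/\gamma_g+1$, $\nu_g^+=ne^{1-\tau_g}$ and $\nu_g^-=ne^{-1-\tau_g^+}$. From now on $d$ is fixed and $n$ denotes the size of a class. We set $\delta=n^{-1/2}$, and $o(1)$ refers to $n\to\infty$.

\paragraph{The instance.} Class $g$ has $n$ requests of weight $w=\delta^{-g}$. In a \emph{block of class $g$}, a piece of mass $a$ has cost function $ax^d/w^{d+1}$, and we measure its load $y$ in units of $w$. A request of class $g$ is then charged $a(y+1)^d$, and one of class $g-1$ is charged $\delta a(y+\delta)^d$.

Every request owns a \emph{pool}, which is a cube of its class. The pool has mass $1$, except in class $0$, where it has mass $(Y_0+1)^d\le e$. The default allocation of a request is its pool, so $\OPT\le n(G+e)$. The part $\{\omega_0\le1/k\}$ of the pool is its \emph{marker}. The marker belongs to all allocations of the owner, and we omit it when comparing them.

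Let $1\le g\le G$. Consider a sequence $h=(J_1\supseteq\dots\supseteq J_u)$ of sets of requests of class $g$, all with size in $[\nu_g^-,\nu_g^+]$. Define recursively
\[
y_t=\delta\sum_{s<t}p_s,\qquad f_t=\E\Bigl[\Bigl(\delta+\delta\sum_{s<t}X_s\Bigr)^d\Bigr],\qquad p_t=\frac{B_g'(f_t)}{\delta|J_t|},
\]
where the $X_s$ are independent Bernoulli variables with means $p_s$. For large $n$, all $p_t$ are at most~$1$. We call $h$ a \emph{schedule} if $y_u<Y_g$. Lemma~\ref{lem:sizes} in the appendix gives a bound $U$ on the length of a schedule and a number $\iota\ge1/\nu_g^-$ such that, along every schedule,
\begin{equation}\label{eq:sizes}
B_g(f_{t+1})-B_g(f_t)+\frac1{\nu_g^-}\le\iota,\qquad
\frac{2U\iota}{2^d-1}\le\frac{T_{g-1}}2,\qquad
2^d\,\frac{T_{g-1}}2>(Y_{g-1}+1)^d .
\end{equation}

We add blocks of class $g-1$: a lock of mass $T_{g-1}/2$ for each $u\le U$, and a register $(s,u)$ of strength $\iota$ for all $s<u\le U$. The messages are the schedules. Every request of class $g-1$ has a \emph{working} allocation $S(h)$ for each schedule $h=(J_1,\dots,J_u)$. Besides the marker, it contains the part $\{\omega_u\le p_u\}$ of the pool of every request in $J_u$. It also contains lock $u$, and it reads and writes registers as in Proposition~\ref{prop:plan}. Finally, it contains a block of class $g-1$ reserved for $h$. The mass of that block is chosen so that, together with the lock and the register halves, it amounts to
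\[
T_{g-1}+B_g(f_u)-f_uB_g'(f_u)+1/|J_u| .
\]
This is possible by~\eqref{eq:sizes} and the concavity of $B_g$.

\paragraph{The run.} Call class $g-1$ \emph{honest} as long as, for each $t$, its $t$-th working request chooses $S(J_1,\dots,J_t)$, where $J_s$ is the set of requests of class $g$ that were pending when the $s$-th working request arrived. After $t-1$ such steps, we say that class $g$ has \emph{level} $y_t$. It is \emph{complete} once its level is at least $Y_g$, and we then stop updating the level. Class $0$ counts as complete from the start.

By Lemma~\ref{lem:sizes}, the default of a request of an incomplete class with level $y$ costs $(1-1/k)(y+1)^d+o(1)$. In a complete class it costs at least $(1-1/k)(Y_g+1)^d$, whatever class $g-1$ does later. Proposition~\ref{prop:honest} below shows that, whenever the honest continuation is a schedule, it is the unique cheapest working allocation. It costs $T_{g-1}+B_g(y^d)+o(1)$.

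By the Glivenko--Cantelli theorem, with probability $1-o(1)$ every class has $(1+o(1))ne^{-\tau}$ pending requests at all times $\tau\le\tau_G^+$. Assume this event. We prove by induction on $g\ge1$:
\begin{quote}
Class $g-1$ is honest until class $g$ is complete, this happens before time $\tau_g^+$, and the level $y$ of class $g$ satisfies $\chi_g(y)=\bar\chi_g(\tau)+o(1)$ uniformly in $\tau$.
\end{quote}
Fix $\varepsilon\in(0,1/2)$. No request of class $g-1$ works before time $\tau_g-\varepsilon$. For $g=1$ this is trivial. For $g>1$ we have $\bar\chi_{g-1}(\tau_g-\varepsilon)<1$, so the level of class $g-1$ is below $z_{g-1}$ by a constant. Its defaults then cost less than $T_{g-1}$, and every working allocation costs more.

Between times $\tau_g-\varepsilon$ and $\tau_g^+$, the number of pending requests of class $g$ lies in $[\nu_g^-,\nu_g^+]$. So class $g-1$ is honest in this period while class $g$ is incomplete. A working request raises the level by $B_g'(f_t)/|J_t|$, and hence raises $\chi_g$ by $(1+o(1))\gamma_g/|J_t|$. In an interval of length $\Delta$, the progress $\chi_g$ therefore grows by at most $\gamma_g\Delta+o(1)$. It grows by $\gamma_g\Delta+o(1)$ if all arriving requests of class $g-1$ work. In particular, $\chi_g\le\bar\chi_g+\gamma_g\varepsilon+o(1)$.

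Now let $\tau\in[\tau_g+\varepsilon,\tau_g^+]$. For $g>1$ we have $\bar\chi_{g-1}(\tau)>1$. Since $\gamma_g\le\gamma_{g-1}$, we also have $\bar\chi_{g-1}(\tau)=\chi^*$ or $\bar\chi_g(\tau)\le\bar\chi_{g-1}(\tau)-1$. Thus~\eqref{eq:budget} applies to the intended level of class $g-1$ and every $y'$ with $\chi_g(y')\le\bar\chi_g(\tau)$. For $g=1$ it applies with $y=Y_0$. These pairs $(\tau,y')$ form a compact set, so~\eqref{eq:budget} holds with a slack that is independent of $n$.

For large $n$, every request of class $g-1$ that arrives in this period while $\chi_g<\bar\chi_g$ therefore works. As $\bar\chi_g$ has slope at most $\gamma_g$, we obtain $\chi_g\ge\bar\chi_g-\gamma_g\varepsilon-o(1)$. From time $\tau_g^+-1$ on we have $\bar\chi_g=\chi^*$, so class $g$ is complete after a further time of at most $\varepsilon+o(1)$. Since $\varepsilon$ can be arbitrarily small, the induction is finished.

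\paragraph{The ratio.} At time $\tau_G^+$, class $G$ is complete and has $(1+o(1))ne^{-\tau_G^+}$ pending requests. They have only their defaults, so each pays at least $Y_G^d\ge(\cw d)^d/e$. Using $Y_{g+1}-Y_g\ge Y_g/d$, we get
\[
\Bigl(1-\frac1k\Bigr)^5\tau_G\le\int_0^{Y_G}\Bigl(1+\frac1s\Bigr)^{-(d-1)}ds\le\int_0^{\cw d}e^{-(d-1)/(s+1)}\,ds\le d\,\tw(\cw)+O(1).
\]
Hence $\tau_G^+\le d\,\tw(\cw)+O(\sqrt d)$. The lower bound follows from~\eqref{eq:charges} and $\OPT\le n(G+e)$.
\end{proof}

\begin{proposition}\label{prop:honest}
Let $n$ be large. Suppose that class $g-1$ has been honest so far, with sets $J_1,\dots,J_{t-1}$. Let $J_t$ be the current set of pending requests of class $g$, and suppose that $h=(J_1,\dots,J_t)$ is a schedule. Then $S(h)$ costs $T_{g-1}+B_g(f_t)+1/|J_t|$ for an arriving request of class $g-1$, and every other working allocation costs more.
\end{proposition}

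\begin{proof}
The charge of $S(h)$ on the pools of $J_t$ is $|J_t|\delta p_tf_t=f_tB_g'(f_t)$. Its lock, its register halves and its reserved block carry no load. This gives the stated cost.

Let $h'\ne h$ be a schedule of length $u$. Denote its last set by $J'$ and its value of $f_u$ by $f'$. If $u<t$, its lock has been used. By~\eqref{eq:sizes}, the lock alone costs more than $(Y_{g-1}+1)^d$. This exceeds the cost of $S(h)$ by~\eqref{eq:budget}.

So let $u\ge t$, and let $l\le t-1$ be maximal such that $h'$ begins with $J_1,\dots,J_l$. Every pool of $J'$ carries the load of the first $l$ steps. The charge on these pools is thus at least $f_{l+1}B_g'(f')$. Not counting wrong readings, $S(h')$ costs at least
\begin{equation}\label{eq:tangent}
T_{g-1}+B_g(f')+(f_{l+1}-f')B_g'(f')+\frac1{|J'|}\ \ge\ T_{g-1}+B_g(f_{l+1})+\frac1{|J'|}.
\end{equation}
By strict concavity, equality holds only if $f'=f_{l+1}$.

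\paragraph{Case 1: $l<t-1$.} The allocation reads $t-1-l$ wrong messages. By~\eqref{eq:sizes}, they add at least $B_g(f_t)-B_g(f_{l+1})+1/\nu_g^-$. So $S(h')$ costs more than $S(h)$.

\paragraph{Case 2: $l=t-1$ and $j=|J'\setminus J_t|>0$.} These $j$ requests have arrived and have put load $1$ on their markers. This adds at least $jB_g'(f')/(k|J'|)$ to~\eqref{eq:tangent}. On the other hand, $1/|J_t|-1/|J'|\le j/(\nu_g^-|J'|)$. By Lemma~\ref{lem:sizes}, $B_g'(f')$ is bounded away from $0$. So the first amount is the larger one for large $n$.

\paragraph{Case 3: $l=t-1$ and $J'\subseteq J_t$.} If $u>t$, then $f'>f_t$ and~\eqref{eq:tangent} is strict. If $u=t$, then $h'\ne h$ gives $|J'|<|J_t|$. In both cases $S(h')$ costs more than $S(h)$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Unweighted Resource Allocation Problems}

\begin{lemma}\label{lem:length}
For every large $d$ and all $n\ge n_0(d)$, the construction in the proof of Theorem~\ref{thm:lower} terminates and satisfies~\eqref{eq:length}.
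\end{lemma}

\begin{proof}
Fix a stage $m$. Put $L'=L+6\ln d$ and $u=d/(s_m+3L)$, so that $u\ge\ln2$. Let
\[
j=\Bigl\lceil\frac{L'}{1-e^{-u}}\Bigr\rceil\le3L-1\qquad\text{and}\qquad\mu_m=je^{-u}\le\frac{L'}{e^u-1}+1 .
\]
Suppose that $\nu$ positions remain when the stage begins. Consider what happens if the growth phase runs for $\lfloor\nu(1-e^{-\mu_m/\lambda})\rfloor$ positions. The load added to a random point of $Q_m$ is a sum of independent Bernoulli variables. As $\nu\to\infty$, their means tend to $0$ uniformly and their total mean tends to $\mu_m$. So the probability that the added load equals $j$ tends to
\[
e^{-\mu_m}\frac{\mu_m^j}{j!}\ge\frac{e^{j-\mu_m}e^{-uj}}{e\sqrt j}\ge\frac{e^{L'}e^{-uj}}{e\sqrt j},
\]
where we used $j!\le e\sqrt j\,(j/e)^j$. Since $b_m+1+j\le s_m+3L$,
\[
\frac{\psi(b_m+1+j)}{\psi(b_m+1)}\ge\frac1{d+1}\exp\Bigl(\frac{dj}{b_m+1+j}\Bigr)\ge\frac{e^{uj}}{d+1}.
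\]
The product of the two bounds is at least $2d^4e^L$ for large $d$. For large $\nu$, the growth phase has therefore ended by then, and $\nu'\ge\nu e^{-\mu_m/\lambda}$ positions remain. The transfer phase uses at most $2d\lceil\nu'/d^2\rceil\le4\nu'/d$ of them. So the stage leaves at least $\nu e^{-\mu_m/\lambda-1}$ positions.

These fractions do not depend on $n$. For large $n$ the argument thus applies to all $M$ stages in turn. With the increasing function $g(s)=1/(e^{d/s}-1)$, we obtain
\[
\ln\frac{n}{n-N}\le\frac{L'}{\lambda}\sum_{m=1}^Mg(s_m+3L)+3M .
\]
We have $L=d\ln(s_{m+1}/s_m)$ and $g(s)\le s/d$. Using $\frac1s=\frac1{s+3L}+\frac{3L}{s(s+3L)}$, we get
\[
L\sum_{m=1}^Mg(s_m+3L)\le d\int_1^{s_{M+1}}\frac{g(s+3L)}{s}\,ds\le d\int_0^{\cu d}\frac{g(s)}{s}\,ds+3L\ln(2d).
\]
The first term on the right equals $d\,\tu(\cu)$. Since $L'/(\lambda L)=1+O(\log d/\sqrt d)$ and $M=O(\sqrt d\log d)$, the claim follows.
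\end{proof}

\begin{lemma}\label{lem:envelope}
Let $D=d+1$. The following functions are continuous, positive, concave and non-decreasing, and they satisfy~\eqref{eq:envelope} and~\eqref{eq:Theta}.
\begin{itemize}
\item[(a)] $H(v)=(v^{1/D}+1)^D-v$ with $\vartheta=\tu$, for the total cost algorithm, and for the best reply algorithm on unweighted instances.
\item[(b)] $H(v)=((Dv)^{1/D}+1)^d$ with $\vartheta=\tw$, for the best reply algorithm on all instances.
\end{itemize}
\end{lemma}

\begin{proof}
Both functions are positive combinations of the powers $v^{j/D}$ with $0\le j\le d$, which gives the first four properties. By scaling, let $c_r(x)=x^k$ with $0\le k\le d$, and let $y$ be the current load. We use that $(v^{1/p}+1)^p$ is non-decreasing in $p>0$.

(a) Write $P_r=s^{k+1}$. We claim that the charge is at most $(s+w)^{k+1}-s^{k+1}$. For the total cost algorithm, $s=y$ and equality holds. For the best reply algorithm with unit weights, $P_r=\varphi(y)$ with $\varphi(y)=\sum_{j=1}^yj^k$. The claim then says that $\varphi(y+1)\le(s+1)^{k+1}$, which is clear if $y=0$ or $k=0$. Otherwise, write
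\[
\frac j{y+1}=\frac j{y+1}\cdot\frac{j-1}y+\frac{y+1-j}{y+1}\cdot\frac jy ,
\]
apply the convexity of $x^k$, and sum over $j\in[y+1]$. This gives
\[
\frac{\varphi(y+1)}{(y+1)^k}\le\frac{y+2}{y+1}\cdot\frac{\varphi(y)}{y^k}.
\]
Hence $\varphi(y+1)\le(1+1/y)^{k+1}\varphi(y)$, which is an inequality of Alzer~\cite{Alzer}. The claim follows because $s\le y$.

By convexity in $w$, the charge is at most $\frac wx((s+x)^{k+1}-s^{k+1})$. With $v=P_r/o$, this equals
\[
\frac wx\,o\,\bigl((v^{1/(k+1)}+1)^{k+1}-v\bigr)\le\frac wx\,o\,H(v).
\]
Moreover,
\[
\Theta(z^D)=\int_0^z\frac{D\,ds}{s((1+1/s)^D-1)}\ge\int_0^z\frac{D\,ds}{s(e^{D/s}-1)}=D\,\tu(z/D).
\]

(b) We have $P_r\ge y^{k+1}/D$, so $y/x\le(Dv)^{1/(k+1)}$ for $v=P_r/o$. The charge is therefore at most
\[
w(y+x)^k\le\frac wx\,o\,\Bigl[\bigl((Dv)^{1/(k+1)}+1\bigr)^{k+1}\Bigr]^{k/(k+1)} .
\]
The bracket is at least $1$, and both the bracket and its exponent are non-decreasing in $k$. So the charge is at most $\frac wx\,o\,H(v)$. Finally,
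\[
\Theta(z^D)\ge\Theta(z^D/D)=\int_0^z(1+1/s)^{-d}\,ds\ge\int_0^ze^{-D/s}\,ds=D\,\tw(z/D).\qedhere
\]
\end{proof}

\subsection{Weighted Resource Allocation Problems}

We use the notation from the proof of Theorem~\ref{thm:weighted} and assume that $d$ is large. Let $\xi_g(y)=3k(y/Y_g)^{d/k}$, so that $y^d=Y_g^d(\xi_g(y)/(3k))^k$. Then $\chi_g$ is the composition of $\xi_g$ with the map $x\mapsto x+(x/(3k))^{k/d}/k$. This map does not depend on $g$. It is increasing and concave and vanishes at $0$, so it is subadditive. The number $x_0=\xi_g(z_g)$ does not depend on $g$ either, and it lies in $[1-1/k,1]$.

\begin{lemma}\label{lem:budget}
Inequality~\eqref{eq:budget} holds.
\end{lemma}

\begin{proof}
Put $x=\xi_g(y)$, $x'=\xi_{g+1}(y')$ and $\Gamma=(1+1/Y_g)^{d-1}Y_g^d(3k)^{-k}$. Comparing derivatives on $[z_g,y]$ gives
\[
(y+1)^d-(z_g+1)^d\ge(1+1/Y_g)^{d-1}(y^d-z_g^d)=\Gamma(x^k-x_0^k).
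\]
On $[0,Y_{g+1}]$ we have $\chi_{g+1}'\ge d\,\xi_{g+1}/(kY_{g+1})$. We insert this in the integral that defines $B_{g+1}$ and use $Y_{g+1}^d=eY_g^d$. This yields
\[
B_{g+1}\bigl((y')^d\bigr)\le\frac{\gamma_{g+1}kY_{g+1}}{d}\cdot\frac{Y_{g+1}^d}{(3k)^k}\cdot\frac{k}{k-1}(x')^{k-1}\le\Bigl(1-\frac1k\Bigr)^4ek\,\Gamma\,(x')^{k-1}.
\]
It thus suffices to show that
\[
(1-1/k)^3\,ek\,(x')^{k-1}<x^k-x_0^k .
\]
If $y=Y_g$, then $x=3k\ge x'$, and the inequality follows from $ek(3k)^{k-1}<(3k)^k-1$. Otherwise, let $s=x-x_0>0$. Subadditivity and $\chi_{g+1}(y')\le\chi_g(y)-1$ give $x'\le s$.

If $s\le x_0$, then for $k\ge8$,
\[
x^k-x_0^k\ge\binom k2x_0^2s^{k-2}\ge\binom k2x_0s^{k-1}>ek\,s^{k-1}.
\]
If $s>x_0$, then $x^k-x_0^k>(1-2^{-k})x^k\ge(1-1/k)x^k$. The inequality of arithmetic and geometric means gives
\[
x^k\ge k\Bigl(\frac k{k-1}\Bigr)^{k-1}x_0\,s^{k-1}\ge\Bigl(1-\frac1k\Bigr)^2ek\,s^{k-1}.\qedhere
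\]
\end{proof}

\begin{lemma}\label{lem:sizes}
Let $1\le g\le G$ and let $n$ be large. For every schedule of length $u$, every $t\le u+1$ and every $a\ge0$,
\[
(y_t+a)^d\le\E\Bigl[\Bigl(a+\delta\sum_{s<t}X_s\Bigr)^d\Bigr]\le(y_t+a+d\delta)^d .
\]
Moreover, $B_g'(f_t)\ge1/8$ for $t\le u$. There are a bound $U$ on the length of all schedules and a number $\iota\ge1/\nu_g^-$ that satisfy~\eqref{eq:sizes}.
\end{lemma}

\begin{proof}
A sum $X$ of independent Bernoulli variables with $\E X=\mu$ satisfies $\E X^{j+1}\le\mu\,\E(X+1)^j$. By induction, $\|X\|_j\le\mu+j$. The first claim now follows from the inequalities of Jensen and Minkowski.

Write $Y=Y_g$ and $b=\gamma_gY/d$. Then $1/2\le b\le(1+1/Y)^d$. For $t\le u$ we have $f_t^{1/d}\le Y+o(1)$, and hence $1/(kY)\le\chi_g'(f_t^{1/d})\le4d/Y$. Therefore
\[
b/4\le B_g'(f_t)\le dkb .
\]
Each step raises $y_t$ by at least $b/(4\nu_g^+)$. So we may take $U=\lfloor5Y\nu_g^+/b\rfloor$.

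With $X=\sum_{s<t}X_s$, we have
\[
f_{t+1}-f_t\le p_t\,\delta\,d\;\E(2\delta+\delta X)^{d-1}\le\frac{dkb}{\nu_g^-}\cdot2dY^{d-1}.
\]
By concavity, the first inequality of~\eqref{eq:sizes} holds with $\iota=(2d^3k^2b^2Y^{d-1}+1)/\nu_g^-$.

Since $\nu_g^+/\nu_g^-=e^{O(k)}$ and $bY^d\le(Y+1)^d\le e(Y_{g-1}+1)^d$, we get $U\iota\le e^{O(k)}(Y_{g-1}+1)^d$. On the other hand,
\[
\frac{T_{g-1}}{(Y_{g-1}+1)^d}\ge\Bigl(1-\frac1k\Bigr)\Bigl(\frac{z_{g-1}}{Y_{g-1}}\Bigr)^d=\Bigl(1-\frac1k\Bigr)\Bigl(\frac{x_0}{3k}\Bigr)^k=e^{-O(k\log k)} .
\]
As $k\log k$ is of smaller order than $d$, the other two inequalities of~\eqref{eq:sizes} hold for large $d$.
\end{proof}

\end{document}
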